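# WMK: An Oracle-Optimal Method for $K$-Level Physics-Based Control with Shrinking Bands

Claude

*Autonomous unpublished manuscript*

## Abstract

Control through $K$ implicit physics steps is a $K$-level optimization problem whose contact constraints need not satisfy a constraint qualification (CQ). Pan (2026) softens these constraints on a band of width $d$. For constant $d$, that paper finds an $\epsilon$-stationary control of the surrogate in $O(\epsilon^{-3})$ iterations. For $d=\epsilon$, it proves that zero-respecting methods need $\Omega(\epsilon^{-(K+3)/4})$ oracle calls. We show that neither exponent is sharp. A parallel, gradient-only, single-loop method needs $O(\epsilon^{-2})$ iterations for a constant band. Our main result determines the dependence on the band. When the constraints are affine in the next state, the dimension-free complexity is $\Theta(d^{-2(K-1)}\epsilon^{-2})$ for every $K\ge2$ and $\epsilon\le c\sqrt d$. A band of width $\epsilon$ therefore costs $\Theta(\epsilon^{-2K})$ calls. The upper bound is deterministic, and the lower bound covers all randomized methods. For general convex constraints, the exponent lies between $2K$ and $2K+3/2$.

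## 1. Introduction

An implicit simulator advances a physical system by minimizing an energy under contact constraints. Optimizing a control through $K$ such steps gives a chain of $K$ constrained lower levels. Pan (2026) replaces the constraints by cubic walls of width $d$ and solves the surrogate with a penalty method, PSK. The analysis gives an upper bound for constant bands and a lower bound for shrinking bands, with no matching bound in either regime. This leaves the question:

> *How many gradient calls does $K$-level control require at band width $d$?*

We answer it up to a constant factor for constraints that are affine in the next state. Both the navigation constraints and the hard instance of Pan (2026) have this form.

- **The optimal rate for constant bands.** Our Adjoint Single-loop $K$-level method (ASK) lowers $O(\epsilon^{-3})$ to $O(\epsilon^{-2})$. Like PSK, it is matrix-free, parallel over stages, and independent of the target accuracy. It also needs no warm start (Section 4.1).
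- **An upper bound for every band.** Our Wall-Model $K$-level method (WMK) needs $O(d^{-2(K-1)}\epsilon^{-2})$ calls for affine constraints and $K\ge2$. General convex constraints cost at most a further factor $d^{-3/2}$. No CQ is used (Section 4.2).
- **A matching lower bound.** Every randomized method needs $\Omega(d^{-2(K-1)}\epsilon^{-2})$ calls. Only the first stage of our instance reads the control, so this also gives a lower bound with disjoint stage controls, which Pan (2026) lists as open (Section 4.3).

| Setting | Pan (2026) | This paper |
|---|---|---|
| Constant band | $O(\epsilon^{-3})$ | $\Theta(\epsilon^{-2})$ |
| $d=\epsilon$, affine constraints | $\Omega(\epsilon^{-(K+3)/4})$ | $\Theta(\epsilon^{-2K})$ |
| $d=\epsilon$, convex constraints | $\Omega(\epsilon^{-(K+3)/4})$ | $\Omega(\epsilon^{-2K})$ and $O(\epsilon^{-2K-3/2})$ |
| $d=\epsilon$, states in $\mathbb R^3$, zero-respecting methods | $\Omega(\epsilon^{-(K+3)/4})$ | $\Omega(\epsilon^{-3(K+1)/4})$ |

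## 2. Related Work

**Optimization methods.** For bilevel problems, Chen et al. (2023) obtain $\widetilde O(\epsilon^{-2})$ calls from the value-gap penalty of Kwon et al. (2023). The closest multilevel upper bound is due to Wang and Ma (2026). For unconstrained, globally smooth chains with condition number $\bar\kappa$, they obtain $O(\epsilon^{-2})$ iterations and $\widetilde O(\bar\kappa^{2K+2}\epsilon^{-2})$ calls. The exponent $2$ of our Theorem 1 is thus known in their setting, and our main contribution is the dependence on $d$. Walls have curvature of order $d^{-2}$, so substitution into their bound gives an exponent that grows like $4K$. Barrier smoothing of a single constrained level is studied by Jiang et al. (2024) and Hong and Grigas (2026).

ASK combines simultaneous state and adjoint updates (Dagréou et al., 2022) with finite differences (Yang et al., 2023). WMK linearizes the smooth part of a system and keeps its monotone part exact, as in Robinson (1980). Its stage solver applies the accelerated scheme of Tseng (2008) to composite models like those of Nesterov (2004, §2.3). Drusvyatskiy et al. (2021) show that a short model step lies near an almost stationary point. Our final phase locates such a point.

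**Lower bounds.** We use the zero chain and its random rotation from Carmon et al. (2020). Amplifying a hard function through a lower level also underlies condition-number bounds for bilevel problems (Chen et al., 2025). The idea of a relay between two nearly dependent walls is due to Pan (2026). That relay amplifies a scalar by $d^{-1/2}$ per stage, whereas ours amplifies a vector by $d^{-1}$.

## 3. Problem Statement

We use the model of Pan (2026). Stage $i$ has an energy $g_i(x,p,y)$, where $x\in\mathcal X$ is the control, $p$ the incoming state, and $y$ the outgoing state. The stages share constraints $h=(h_1,\dots,h_{N_h})$, with $h(p,y)\le0$ meaning feasibility. The wall of width $d$ and height $\Gamma$ is

$$
\psi(u)=\begin{cases}\Gamma(1-u/d)_+^3,&u\ge0,\\ \Gamma(1-3u/d+3u^2/d^2),&u<0.\end{cases}
$$

Starting from $\hat y_0=y_0$, define the surrogate stages, the exact chain, and the loss by

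$$
f_i=g_i+\sum_l\psi(-h_l),\qquad \hat y_i(x)=\arg\min_yf_i(x,\hat y_{i-1}(x),y),\qquad \varphi(x)=F(x,\hat y_1(x),\dots,\hat y_K(x)).
$$

Fix a reference step $\bar\alpha>0$. A control is *$\epsilon$-stationary* if

$$
\mathcal G(x):=\bar\alpha^{-1}\|x-\operatorname{proj}_{\mathcal X}(x-\bar\alpha\nabla\varphi(x))\|\le\epsilon .
$$

We write $\mathbb B_r$ for the closed ball of radius $r$ about the origin and $\Pi_r$ for the projection onto it.

**Assumption 1 (Base class).** The set $\mathcal X$ is nonempty, compact, and convex. The loss $F$ is bounded below and has a bounded Lipschitz gradient. All $g_i,h_l$ are $C^2$, with Hessians that are Lipschitz on bounded sets. In the variable $y$, each $g_i$ is $\mu$-strongly convex and each $h_l$ is convex.

This is Assumption 1 of Pan (2026). That paper adds a *constant-band assumption* (its Assumption 2), under which the exact states are feasible, lie in a prescribed compact set, and are banded Fritz–John points. These conclusions do not depend on the algorithm, so they apply to our outputs as well. To let $d$ vary, we name the constants that must stay bounded.

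**Assumption 2 (Band-uniform class).** Assumption 1 holds, $0<d\le1$, and:

1. For every $x\in\mathcal X$, the states $\hat y_0,\dots,\hat y_K$ lie in $\mathbb B_R$ and satisfy $h(\hat y_{i-1},\hat y_i)\le0$.
2. The norm and Lipschitz constant of $\nabla F$ are at most $L$. The same holds for $\nabla^2g_i$, $\nabla h_l$, and $\nabla^2h_l$ on $\mathcal X\times\mathbb B_{R+1}\times\mathbb B_{R+1}$.
3. A given start $x_0\in\mathcal X$ satisfies $\varphi(x_0)-\min_{\mathcal X}\varphi\le\Delta$.

An instance is *affine* if every $h_l(p,\cdot)$ is affine. Its normals may depend on $p$. We set $\kappa=1$ for affine instances and $\kappa=1/d$ otherwise. The hard instance of Pan (2026) is affine and satisfies Assumption 2 with constants independent of $d$.

**Oracle model.** One call returns the value and gradient of one of $F,g_i,h_l$. A method knows $\mathcal X$, $y_0$, the wall, and the class constants. Arithmetic between calls is exact and is not charged. Dimensions are unrestricted unless stated otherwise.

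## 4. Optimal $K$-Level Methods

### 4.1. A single loop for a constant band

PSK moves the states and their copies on a penalty function whose curvature grows with the penalty. ASK instead writes each copy as $y_i+\delta q_i$ and tracks $q_i$, which approximates the adjoint. For $w=(x,y_1,\dots,y_K)$, put

$$
\mathcal M_\delta(w,q)=F(w)+\frac1\delta\sum_{i=1}^K\bigl[f_i(x,y_{i-1},y_i)-f_i(x,y_{i-1},y_i+\delta q_i)\bigr].
$$

**Algorithm 1 (ASK).** Take $x_0\in\mathcal X$ and $y_{i,0}=q_{i,0}=0$ for $i\ge1$, and keep $y_{0,t}=y_0$. For $t=0,\dots,T-1$:

1. Set $\delta_t=(t+1)^{-1/2}$ and $v_t=\nabla_w\mathcal M_{\delta_t}(w_t,q_t)$.
2. For all $i$ in parallel, set
$$y_{i,t+1}=\Pi_{R_0}\bigl(y_{i,t}-\gamma\nabla_yf_i(x_t,y_{i-1,t},y_{i,t})\bigr),\qquad q_{i,t+1}=\Pi_{R_0}(q_{i,t}+\gamma v_t^{y_i}).$$
3. Set $u_t=\operatorname{proj}_{\mathcal X}(x_t-\bar\alpha v_t^x)-x_t$ and $x_{t+1}=x_t+\Pi_{\delta_t}(u_t)$.

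Return $x_{t^\star}$, where $t^\star$ minimizes $\|u_t\|$ over $\lfloor T/2\rfloor\le t<T$.

An iteration uses two gradients of each $f_i$ and one of $F$.

**Theorem 1 (ASK convergence, informal).** *Under Assumption 1, with a fixed band, $\mathcal G(x_{t^\star})=O(T^{-1/2})$ for every $T\ge1$.*

**Sketch of proof.** The control moves by at most $\delta_t$, so the states and adjoints follow it with error $O(\delta_t)$. Each step then loses only $O(\delta_t^2)$ relative to exact descent (Appendix A).

### 4.2. Hard constraints with a band of any width

A stage can amplify a change in its incoming state by at most $O(1/d)$, although its walls have curvature of order $d^{-2}$. We therefore measure the control as $\xi=x/\sigma$, where $\sigma=d^{K-1}$, and put $\phi(\xi)=\varphi(\sigma\xi)$.

Even in these units, $\nabla\phi$ can change rapidly where a contact enters the band. The wall is a known function, however, so it need not be approximated. WMK builds a model $\tilde\phi$ that linearizes the stage equations and keeps the walls exact. On a ball of radius $2\theta$, its error is at most $\beta\theta^2$ with $\beta=O(\kappa)$. Appendix B.1 defines the model and the parameters.

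**Algorithm 2 (WMK).** Set $\bar\xi=x_0/\sigma$, $\theta=\theta_0$, and $\eta=4\beta\theta_0$. Repeat:

1. Build $\tilde\phi$ from $\theta$-accurate registers at $\bar\xi$.
2. Let $\xi^+$ minimize $\tilde\phi(\xi)+\eta\|\xi-\bar\xi\|$ subject to $\sigma\xi\in\mathcal X$ and $\|\xi-\bar\xi\|\le2\theta$.
3. If $\|\xi^+-\bar\xi\|<\theta$, call the step *short*. In that case, return $\sigma\xi^+$ if $\theta\le\theta_{\min}$, and otherwise replace $(\eta,\theta)$ by $(\eta+6\beta\theta,\theta/2)$.
4. Set $\bar\xi=\xi^+$.

Step 2 globally minimizes an explicit, possibly nonconvex function. It needs no oracle call, and we do not bound its arithmetic cost.

**Theorem 2 (WMK complexity, informal).** *Under Assumption 2 with $K\ge2$, WMK finds an $\epsilon$-stationary control in $O(\kappa^{3/2}d^{-2(K-1)}\epsilon^{-2})$ calls.*

**Sketch of proof.** Refreshing the model takes $O(\sqrt\kappa)$ calls. A step that is not short lowers the loss by order $\sigma^2\epsilon^2/\kappa$. Once a step is short, all later steps are short, so a logarithmic number of further steps yields a stationary control (Appendix B).

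### 4.3. Can fewer calls suffice?

Our relay has two walls with almost opposite normals. Each carries a force of order $1/d$, and the incoming state tilts both normals. A small tilt therefore creates a sideways force that is $1/d$ times larger.

**Theorem 3 (Lower bound, informal).** *Let $K\ge2$ and $\epsilon\le c\sqrt d$. Every randomized method needs $\Omega(d^{-2(K-1)}\epsilon^{-2})$ calls on affine instances with two constraints and absolute class constants.*

**Sketch of proof.** The relay magnifies a ball of radius about $\sigma$ to unit size, where the task loss evaluates a hard function. Outside this ball the relay saturates, which could create easy stationary points. We exclude them using products of state coordinates that remain monotone in $\|x\|$ (Appendix C).

Together, Theorems 2 and 3 give the complexity $\Theta(\epsilon^{-2K})$ for affine instances with $d=\epsilon$.

## 5. Motivating Problem Validation

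Propositions 4 and 5 of Pan (2026) verify the constant-band assumption for smoothed kinematic and dynamic multi-robot navigation. Theorem 1 therefore gives $O(\epsilon^{-2})$ iterations for both models, with collision-free exact states. Their constraints are affine in the next state, so Theorem 2 applies with $\kappa=1$ whenever Assumption 2 holds. We do not verify that their constants are uniform as $d\to0$, and we report no experiments.

## 6. Conclusion

For affine constraints, each stage after the first multiplies the oracle complexity by $\Theta(d^{-2})$. The optimal exponent is $2$ for a constant band and $2K$ for a band of width $\epsilon$. Our constants depend on $K$ and $N_h$. Three questions remain open: the additive gap of $3/2$ for curved constraints, the exact exponent in fixed state dimension, and an efficient implementation of the WMK subproblem.

---

## Appendix A. A constant band

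Constants in this appendix depend on the instance and the algorithm parameters, but not on $t$ or $T$.

### A.1. Parameter Schedule

The wall is convex and nonincreasing, and $\psi''$ is Lipschitz. Hence $f_i$ is $\mu$-strongly convex in $y$, and its Hessian is Lipschitz on bounded sets.

Let $S_i(w)=\nabla_yf_i(x,y_{i-1},y_i)$. The Jacobian $S_y$ is block lower bidiagonal, with diagonal blocks $\succeq\mu I$. By the implicit function theorem, the exact trajectory $\hat w(x)$ is $C^1$, and

$$
\nabla\varphi=\nabla_xF-S_x^\top\hat q,\qquad \hat q:=S_y^{-\top}\nabla_yF,\tag{1}
$$

with all derivatives taken at $\hat w(x)$. Thus $\hat w$, $\hat q$, and $\nabla\varphi$ are bounded and Lipschitz on $\mathcal X$.

Let $R_0>0$ bound $\|y_0\|$, $\|\hat y_i\|$, and $\|\hat q_i\|$ on $\mathcal X$. Choose $\gamma>0$ with $\gamma\|\nabla^2f_i\|\le1$ on $\mathcal X\times\mathbb B_{R_0}\times\mathbb B_{2R_0}$ for every $i$. Every stage query of ASK lies in this set.

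### A.2. What ASK achieves

**Theorem 1 (ASK convergence).** *Under Assumption 1 and these choices, there is $C<\infty$ such that $\mathcal G(x_{t^\star})\le CT^{-1/2}$ for all $T\ge1$.*

### A.3. Proof

Put $\chi=1-\gamma\mu\in[0,1)$. A nonnegative sequence with $e_{t+1}\le\chi e_t+O(\delta_t)$ satisfies $e_t=O(\delta_t)$. To see this, unroll the recursion and use $\delta_s\le\sqrt{1+t-s}\,\delta_t$ for $s\le t$.

*States.* Let $e_{i,t}=\|y_{i,t}-\hat y_i(x_t)\|$, so $e_{0,t}=0$. A gradient step with the exact predecessor contracts by $\chi$. Using $y_{i-1,t}$ instead changes the step by at most $e_{i-1,t}$. Projection does not increase the error, and the target moves by $O(\delta_t)$. Therefore

$$
e_{i,t+1}\le\chi e_{i,t}+e_{i-1,t}+O(\delta_t).
$$

Induction on $i$ gives $e_{i,t}=O(\delta_t)$.

*Adjoints.* The state bound and the Lipschitz Hessians give

$$
v_t=\nabla F(\hat w(x_t))-S'(\hat w(x_t))^\top q_t+O(\delta_t).\tag{2}
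$$

By (1), the state block is $v_t^y=-S_y^\top(q_t-\hat q(x_t))+O(\delta_t)$. Let $b_{i,t}=\|q_{i,t}-\hat q_i(x_t)\|$ and $b_{K+1,t}=0$. Since $S_y^\top$ is upper bidiagonal,

$$
b_{i,t+1}\le\chi b_{i,t}+b_{i+1,t}+O(\delta_t).
$$

Backward induction gives $b_{i,t}=O(\delta_t)$. Equations (1) and (2) now yield $v_t^x=\nabla\varphi(x_t)+O(\delta_t)$.

*Descent.* Put $c_t=\|u_t\|/\bar\alpha$. The projection inequality gives $\langle v_t^x,u_t\rangle\le-c_t\|u_t\|$. Hence

$$
\langle v_t^x,x_{t+1}-x_t\rangle\le-c_t\min\{\delta_t,\bar\alpha c_t\}\le-c_t\delta_t+\delta_t^2/\bar\alpha .
$$

Smoothness of $\varphi$ implies $c_t\delta_t\le\varphi(x_t)-\varphi(x_{t+1})+O(\delta_t^2)$. Over the output window, $\sum\delta_t\ge\sqrt T/2$ and $\sum\delta_t^2\le1$. Since $\varphi$ is bounded on $\mathcal X$, summation gives $c_{t^\star}=O(T^{-1/2})$. Finally, nonexpansiveness of the projection gives $\mathcal G(x_{t^\star})\le c_{t^\star}+O(\delta_{t^\star})$. ∎

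## Appendix B. A band of any width

Here $C$, $c$, and $O(\cdot)$ depend only on $K,N_h,\mu,L,R,\Gamma,\bar\alpha$.

### B.1. Model and Parameter Schedule

**Capped wall.** Let $\omega\in C^2(\mathbb R)$ vanish on $(-\infty,-d]$ and satisfy $\omega''(t)=6\Gamma d^{-3}(d-|t|)_+$. Then $\omega(t)=\psi(-t)$ for $t\le0$, and

$$
0\le\omega'\le6\Gamma/d,\qquad 0\le\omega''\le6\Gamma/d^2.\tag{3}
$$

Put $f_i^\circ=g_i+\sum_l\omega(h_l)$ and $s_i(x,p)=\arg\min_{y\in\mathbb B_R}f_i^\circ(x,p,y)$. Exact states are feasible, so they are stationary for $f_i^\circ$. Hence $\hat y_i=s_i(x,\hat y_{i-1})$. We call $\lambda=\omega'(h(p,y))$, evaluated coordinatewise, the *force* at $(p,y)$.

**Rescaling.** Let $\sigma_i=d^{K-i}$, so $\sigma_1=\sigma$. Treat the forces as variables, and set

$$
\xi=x/\sigma_1,\qquad z_i=y_i/\sigma_i,\qquad \nu_i=d\lambda_i/\sigma_i.
$$

Let $\mathcal D$ be the convex set of $(\xi,z,\nu)$ for which $x\in\mathcal X$, $y_i\in\mathbb B_R$, and $0\le\lambda_i\le6\Gamma/d$. With $\mathcal L_i=g_i+\lambda_i^\top h$, define

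$$
E_i=\frac{\nabla_y\mathcal L_i(x,y_{i-1},y_i)}{\sigma_i},\qquad H_i=\frac{h(y_{i-1},y_i)}{d\sigma_i},\qquad \Omega_i(t)=\frac d{\sigma_i}\,\omega'(d\sigma_it).
$$

Regard $E$ and $\Theta=(F,H)\in\mathbb R^{1+KN_h}$ as functions of the rescaled variables. The exact chain and its forces, $(\hat z(\xi),\hat\nu(\xi))$, solve

$$
E=0,\qquad \nu=\Omega(H).
$$

The map $\Omega$ is bounded and acts coordinatewise, with slopes in $[0,6\Gamma]$.

The Jacobians have the form

$$
E_z=A+B,\qquad E_\nu=N,\qquad H_z=N^\top+M.
$$

The matrices $A,N$ are block diagonal, and $B,M$ have blocks only in positions $(i,i-1)$. In the original variables, these blocks are

$$
A_i=\nabla^2_{yy}\mathcal L_i,\quad B_i=d\,\partial_p\nabla_y\mathcal L_i,\quad N_i=(\partial_yh)^\top/d,\quad M_i=\partial_ph.\tag{4}
$$

Also, $\partial_\xi E_i=(\sigma_1/\sigma_i)\,\partial_x\nabla_yg_i$. Define the weights

$$
Q_i=(I+N_i^\top A_i^{-1}N_i)^{1/2},\qquad Q=\operatorname{diag}(1,Q_1,\dots,Q_K)\succeq I.
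$$

**Registers.** The method stores a base point $(\bar\xi,\bar z,\bar\nu)\in\mathcal D$ and an adjoint matrix $P$ with $1+KN_h$ columns. Functions written without arguments are evaluated at the base point. Put $Z=E_z^\top P-\Theta_z^\top$. The registers are *$\theta$-accurate* if

$$
\|\bar z-\hat z(\bar\xi)\|+\|\bar\nu-\hat\nu(\bar\xi)\|\le\theta,\qquad \|ZQ^{-1}\|\le\kappa\theta,\tag{5}
$$

and a matrix $W$ with $\|W-E_\xi^\top P\|\le\theta$ is also stored.

**Model.** Define the affine map

$$
(\tilde F,\tilde H)(\xi,\nu)=\Theta-P^\top E+(\Theta_\xi-W^\top)(\xi-\bar\xi)-P^\top N(\nu-\bar\nu),
$$

and set

$$
\tilde\phi(\xi)=\min\{\tilde F(\xi,\nu):\ \nu=\Omega(\tilde H(\xi,\nu))\}.
$$

Given the registers, the coefficients take $O(1)$ calls. Since $\Omega$ is bounded and continuous, Brouwer's theorem provides a feasible $\nu$ for every $\xi$. The feasible pairs form a closed set with bounded $\nu$. Thus $\tilde\phi$ is lower semicontinuous, and Step 2 of WMK has a solution.

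**Parameters.** Let $c_0\in(0,1]$ be a constant small enough for Lemmas 8 and 9 below. Take $\beta=C\kappa$ large enough for Lemma 9 and for $\kappa/(36\beta)\le c_0$. With $L_\phi$ from Lemma 6, set

$$
\theta_0=\frac{\sigma\epsilon}{36\beta},\qquad \theta_{\min}=\min\Bigl\{\bar\alpha\epsilon,\frac{\sigma\epsilon}{L_\phi}\Bigr\}.
$$

### B.2. What WMK achieves

**Theorem 2 (WMK complexity).** *Let Assumption 2 hold, with $K\ge1$ and $0<\epsilon\le1$. WMK returns a control with $\mathcal G(x)\le\epsilon$ after at most*

$$
C\Bigl(\kappa^{3/2}\,\Delta\,d^{-2(K-1)}\epsilon^{-2}+\sqrt\kappa\,\log\frac2{d\epsilon}\Bigr)
$$

*oracle calls.*

### B.3. Proofs

**Idea of the proof.** By (3), changing a force requires a proportional change in the constraint value. This controls the forces even when the normals are linearly dependent, and it takes the place of a CQ in Lemmas 4, 5, and 7.

#### B.3.1. Auxiliary lemmas

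**Lemma 4 (Stage stability).** *Let $(x,p),(\tilde x,\tilde p)\in\mathcal X\times\mathbb B_R$. Let $y=s_i(x,p)$ and $\tilde y=s_i(\tilde x,\tilde p)$ have forces $\lambda$ and $\tilde\lambda$. Then*

$$
\|y-\tilde y\|+d\|\lambda-\tilde\lambda\|\le C\bigl(\|x-\tilde x\|+\|p-\tilde p\|/d\bigr).
$$

*Consequently, $(\hat z,\hat\nu)$ is $C$-Lipschitz on $\mathcal X/\sigma$.*

*Proof.* Write $\delta y=y-\tilde y$, and similarly for the other variables. The two optimality conditions give

$$
\langle\nabla_yf_i^\circ(x,p,y)-\nabla_yf_i^\circ(\tilde x,\tilde p,\tilde y),\delta y\rangle\le0.
$$

The energy contributes at least $\mu\|\delta y\|^2-L(\|\delta x\|+\|\delta p\|)\|\delta y\|$. The forces are nonnegative and $h$ is convex in $y$, so the walls contribute at least

$$
\delta\lambda^\top[h(p,y)-h(p,\tilde y)]+\tilde\lambda^\top[h(p,y)-h(p,\tilde y)-h(\tilde p,y)+h(\tilde p,\tilde y)].
$$

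The second bracket is $O(\|\delta p\|\|\delta y\|)$, and $\|\tilde\lambda\|\le C/d$. The first bracket is $h(p,y)-h(\tilde p,\tilde y)+O(\|\delta p\|)$. By (3),

$$
\delta\lambda^\top[h(p,y)-h(\tilde p,\tilde y)]\ge\frac{d^2}{6\Gamma}\|\delta\lambda\|^2.
$$

Combining these bounds gives

$$
\mu\|\delta y\|^2+\frac{d^2}{6\Gamma}\|\delta\lambda\|^2\le C\bigl(\|\delta x\|+\|\delta p\|/d\bigr)\bigl(\|\delta y\|+d\|\delta\lambda\|\bigr),
$$

which proves the first claim. Division by $\sigma_i$ turns that claim into $\|\delta z_i\|+\|\delta\nu_i\|\le C(\|\delta\xi\|+\|\delta z_{i-1}\|)$, with no predecessor term for $i=1$. Induction gives the second claim. ∎

**Lemma 5 (Stage solver).** *Fix $(x,p)\in\mathcal X\times\mathbb B_R$, and let $s=s_i(x,p)$ have force $\lambda_s$. From $y^0\in\mathbb B_R$, $O(k)$ calls produce $y^k\in\mathbb B_R$ and its force $\lambda^k$ with*

$$
\|y^k-s\|+d\|\lambda^k-\lambda_s\|\le C\sqrt\kappa\,k^{-1}\|y^0-s\|.
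$$

*Proof.* Write $f=f_i^\circ(x,p,\cdot)$. Obtain the convex function $\ell_u$ from $f$ by linearizing $g_i$ and $h$ at $u$ and keeping $\omega$. Since $\omega$ is nondecreasing and $6\Gamma/d$-Lipschitz,

$$
\ell_u\le f\le\ell_u+\tfrac\Lambda2\|\cdot-u\|^2\quad\text{on }\mathbb B_R,\qquad \Lambda=C\kappa .
$$

For affine instances, this uses that the linearization of $h$ is exact. Set $v^0=y^0$ and $\tau_j=2/(j+2)$, and iterate

$$
\begin{aligned}
u^j&=(1-\tau_j)y^j+\tau_jv^j,\\
v^{j+1}&=\arg\min_{v\in\mathbb B_R}\ \ell_{u^j}(v)+\tfrac{\tau_j\Lambda}2\|v-v^j\|^2,\\
y^{j+1}&=(1-\tau_j)y^j+\tau_jv^{j+1}.
\end{aligned}
$$

The model bounds, convexity, and the optimality of $v^{j+1}$ give

$$
\begin{aligned}
f(y^{j+1})&\le(1-\tau_j)f(y^j)+\tau_j\bigl[\ell_{u^j}(v^{j+1})+\tfrac{\tau_j\Lambda}2\|v^{j+1}-v^j\|^2\bigr]\\
&\le(1-\tau_j)f(y^j)+\tau_jf(s)+\tfrac{\tau_j^2\Lambda}2\bigl(\|v^j-s\|^2-\|v^{j+1}-s\|^2\bigr).
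\end{aligned}
$$

Subtract $f(s)$, divide by $\tau_j^2$, and use $\tau_0=1$ and $(1-\tau_j)/\tau_j^2\le\tau_{j-1}^{-2}$. Summation yields

$$
f(y^k)-f(s)\le2\Lambda\|y^0-s\|^2/(k+1)^2.
$$

For a lower bound on this gap, (3) implies

$$
\omega(t)\ge\omega(t_0)+\omega'(t_0)(t-t_0)+\frac{d^2}{12\Gamma}\bigl(\omega'(t)-\omega'(t_0)\bigr)^2.
$$

The function $g_i+\lambda_s^\top h$ is $\mu$-strongly convex and has the same gradient as $f$ at $s$. Thus $s$ minimizes it on $\mathbb B_R$, and

$$
f(y^k)-f(s)\ge\frac\mu2\|y^k-s\|^2+\frac{d^2}{12\Gamma}\|\lambda^k-\lambda_s\|^2 .
$$

The two gap bounds prove the lemma. ∎

**Lemma 6 (Rescaled derivatives).** *On $\mathcal D$,*

$$
\mu I\preceq A\preceq C\kappa I,\qquad \|B\|,\|M\|,\|F_z\|\le C,\qquad \|N\|\le C/d,
$$

*and the Jacobians $E'$ and $\Theta'$ are $C\kappa$-Lipschitz. Moreover, $\nabla\phi$ is $L_\phi$-Lipschitz on $\mathcal X/\sigma$, with $L_\phi=Cd^{-C}$.*

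*Proof.* The norm bounds follow from (4) and $0\le d\lambda_i\le6\Gamma$. A unit change in the rescaled variables changes $x$, $y_i$, and $d\lambda_i$ by at most $1$. It changes each incoming state by at most $d$. Hence $B$, $M$, $E_\xi$, and $F'$ are $C$-Lipschitz, while $A$ and $N$ are $C/d$-Lipschitz. For affine instances, $A_i=\nabla_{yy}^2g_i$ and $\partial_yh$ depends only on the incoming state. In that case $A$ and $N$ are $C$-Lipschitz as well.

Along the exact chain, $\nabla^2f_i=\nabla^2f_i^\circ$. The latter has norm $O(d^{-2})$ and Lipschitz constant $O(d^{-3})$. Formula (1) is a polynomial of degree $O(K)$ in $\nabla F$, the Hessian blocks, and the inverses of the diagonal blocks. These inverses have norm at most $1/\mu$. Lemma 4 therefore gives the last claim. ∎

**Lemma 7 (Linear stability).** *At any point of $\mathcal D$, suppose*

$$
E_za+Nb=r,\qquad b=D(H_za+e),
$$

*where $D$ is diagonal with entries in $[0,6\Gamma]$. Then $\|a\|\le C(\|r\|+\sum_i\|Q_i^{-1}e_i\|)$.*

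*Proof.* Put $r_i'=r_i-B_ia_{i-1}$ and $e_i'=e_i+M_ia_{i-1}$, with $a_0=0$. Block $i$ reads $A_ia_i+N_ib_i=r_i'$ and $b_i=D_i(N_i^\top a_i+e_i')$. The second equation implies $b_i^\top(N_i^\top a_i+e_i')\ge\|b_i\|^2/(6\Gamma)$. Pairing the first with $a_i$ gives

$$
a_i^\top A_ia_i+\frac{\|b_i\|^2}{6\Gamma}\le a_i^\top r_i'+b_i^\top e_i'.
$$

The first equation also gives

$$
b_i^\top N_i^\top A_i^{-1}N_ib_i\le2a_i^\top A_ia_i+2\|r_i'\|^2/\mu .
$$

Let $X=\|a_i\|+\|Q_ib_i\|$ and $Y=\|r_i'\|+\|Q_i^{-1}e_i'\|$. The two displays imply $X^2\le C(XY+Y^2)$, so $X\le CY$. Since $Y\le\|r_i\|+\|Q_i^{-1}e_i\|+C\|a_{i-1}\|$, induction on $i$ finishes the proof. ∎

**Lemma 8 (Tracking).** *Let $\kappa\theta\le c_0$. From $\theta$-accurate registers at $\bar\xi$, $O(\sqrt\kappa)$ calls produce $\theta/2$-accurate registers at any $\xi^+\in\mathcal X/\sigma$ with $\|\xi^+-\bar\xi\|\le2\theta$. Building $\theta$-accurate registers from scratch takes $O(\sqrt\kappa\log(2/(d\theta)))$ calls.*

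*Proof.* We describe two sweeps, each of which halves an error in $O(\sqrt\kappa)$ calls.

*State sweep.* Fix the control. For $i=1,\dots,K$, apply Lemma 5 from the stored state, using the updated predecessor. Let $e_i$ be the new error in $(\bar z_i,\bar\nu_i)$, with $e_0=0$. If $\varepsilon=C\sqrt\kappa/k\le1$, Lemmas 4 and 5 give

$$
e_i\le\varepsilon\|\bar z_i^{\rm old}-\hat z_i\|+Ce_{i-1}.
$$

A small enough constant $\varepsilon$ halves the total error.

*Adjoint sweep.* Fix the base point. Chebyshev approximation provides a polynomial $\pi$ of degree $O(\sqrt\kappa\log(2/\varepsilon))$ with $|1-t\pi(t)|\le\varepsilon\le1$ on $[\mu,C\kappa]$. In particular, $\|\pi(A_i)\|\le2/\mu$. For $i=K,\dots,1$, compute

$$
X_i=\pi(A_i)(Z_i-B_{i+1}^\top X_{i+1}),
$$

omitting the successor term at $i=K$. Replace $P$ by $P-X$. Block $i$ of the new residual is $(I-A_i\pi(A_i))(Z_i-B_{i+1}^\top X_{i+1})$. Thus $Z$ is multiplied on the left by a matrix of norm at most $C\varepsilon$. A small enough constant $\varepsilon$ halves $\|ZQ^{-1}\|$.

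This sweep uses $O(\sqrt\kappa)$ products with blocks of $E_z^\top$, and forming $W$ uses $O(1)$ products with $E_\xi^\top$. Up to known scalings, these are derivatives of $\nabla\mathcal L_i$ in a direction of the outgoing state. A forward difference computes one in $O(1)$ calls. By Assumption 2, its error is at most a known multiple of the difference step, provided the query stays in $\mathbb B_{R+1}$. All remaining operations are linear with known norm bounds. We can therefore compute $P$ and $W$ to any prescribed tolerance with the same number of calls.

*Moving the base point.* By Lemma 4, the old states and forces have error $O(\theta)$ at $\xi^+$. A constant number of state sweeps reduces it to $\theta/2$. The two base points are then $O(\theta)$ apart, so $E'$ and $\Theta'$ change by $O(\kappa\theta)$. Mark quantities at the new base point by $+$.

At the old base point,

$$
P=(I+A^{-1}B^\top)^{-1}A^{-1}(\Theta_z^\top+Z).
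$$

The first factor is bounded because $A^{-1}B^\top$ is bounded and its $K$th power vanishes. Also, $\|A_i^{-1}N_iQ_i^{-1}\|\le\mu^{-1/2}$. Together with (5), these facts give $\|PQ^{-1}\|\le C$. Hence the residual of the old $P$ at the new point,

$$
Z^+=Z+(E_z^+-E_z)^\top P-(\Theta_z^+-\Theta_z)^\top,
$$

satisfies $\|Z^+Q^{-1}\|\le C\kappa\theta$.

For small $c_0$, we have $A^+\preceq2A$ and $\|N^+-N\|\le1$. These imply $Q^2\preceq C(Q^+)^2$, so $\|Z^+(Q^+)^{-1}\|\le C\kappa\theta$. A constant number of adjoint sweeps reduces this to $\kappa\theta/4$. We choose the difference steps so that they add at most $\kappa\theta/4$, and compute $W$ within $\theta/2$.

*Initialization.* Start with $\bar z=0$, $\bar\nu=0$, and $P=0$. The errors are $O(d^{-K})$. State sweeps followed by adjoint sweeps give the stated count. ∎

**Lemma 9 (Model error).** *If the registers are $\theta$-accurate and $\kappa\theta\le c_0$, then $|\tilde\phi(\xi)-\phi(\xi)|\le\beta\theta^2$ for all $\xi\in\mathcal X/\sigma$ with $\|\xi-\bar\xi\|\le2\theta$.*

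*Proof.* Take any $\nu$ with $\nu=\Omega(\tilde H(\xi,\nu))$. Since $E_z$ is invertible, we may define $z$ by

$$
E+E_\xi(\xi-\bar\xi)+E_z(z-\bar z)+N(\nu-\bar\nu)=0.\tag{6}
$$

Multiply (6) by $P^\top$ and use the accuracy of $W$. This gives

$$
(\tilde F,\tilde H)=\Theta+\Theta_\xi(\xi-\bar\xi)+(\Theta_z+Z^\top)(z-\bar z)+O(\theta^2).\tag{7}
$$

The exact point $(\xi,\hat z(\xi),\hat\nu(\xi))$ lies in $\mathcal D$, within $O(\theta)$ of the base point. By Lemma 6, the linearizations of $E$ and $\Theta$ have error $O(\kappa\theta^2)$ there. Put $a=z-\hat z(\xi)$ and $b=\nu-\hat\nu(\xi)$. Subtracting these linearizations from (6) and (7) yields

$$
E_za+Nb=r,\qquad (\tilde F,\tilde H)-\Theta(\xi,\hat z(\xi))=\Theta_za+e,
$$

where (5) gives

$$
\|r\|\le C\kappa\theta^2,\qquad \|Q^{-1}e\|\le C\kappa\theta^2+\kappa\theta\|a\|.
$$

Write $e=(e_F,e_H)$. Applying the mean value theorem to each coordinate of $\Omega$ gives $b=D(H_za+e_H)$, with $D$ as in Lemma 7. That lemma implies $\|a\|\le C\kappa\theta^2+C\kappa\theta\|a\|$. For small $c_0$, we obtain $\|a\|\le C\kappa\theta^2$. Therefore

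$$
|\tilde F(\xi,\nu)-\phi(\xi)|=|F_za+e_F|\le C\kappa\theta^2.
$$

This holds for every feasible $\nu$, and hence for the minimizing one. ∎

#### B.3.2. Proof of the main result

*Proof of Theorem 2.* Since $\kappa\theta\le\kappa\theta_0\le c_0$, Lemmas 8 and 9 apply throughout. Comparing $\xi^+$ with $\bar\xi$ in Step 2 gives

$$
\phi(\xi^+)\le\phi(\bar\xi)-\eta\|\xi^+-\bar\xi\|+2\beta\theta^2.\tag{8}
$$

After a short step, every $\xi\in\mathcal X/\sigma$ with $\|\xi-\xi^+\|\le\theta$ was a candidate in Step 2. For these points, the triangle inequality and Lemma 9 give

$$
\phi(\xi)\ge\phi(\xi^+)-\eta\|\xi-\xi^+\|-2\beta\theta^2.\tag{9}
$$

*Before the first short step.* Here $\theta=\theta_0$ and $\eta=4\beta\theta_0$. By (8), each step decreases $\phi$ by at least $2\beta\theta_0^2$. There are at most $648\beta\Delta/(\sigma\epsilon)^2$ such steps.

*After a short step.* Let that step have parameters $(\eta,\theta)$. The next step has length $\rho\le\theta$, so (9) applies to its endpoint. Combine this with (8) for the new parameters $(\eta+6\beta\theta,\theta/2)$:

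$$
6\beta\theta\rho\le2\beta\theta^2+\tfrac12\beta\theta^2.
$$

Thus $\rho\le5\theta/12<\theta/2$, and the next step is short too. The method therefore stops after $O(\log(2/(d\epsilon)))$ short steps. Summing the increments shows that $\eta\le16\beta\theta_0$ throughout. Lemma 8 now gives the call count.

*The output.* Suppose that $x=\sigma\xi^+$ has $\mathcal G(x)>\epsilon$. Let $v$ be the unit vector from $x$ toward $\operatorname{proj}_{\mathcal X}(x-\bar\alpha\nabla\varphi(x))$. The projection inequality gives $\langle\nabla\phi(\xi^+),v\rangle<-\sigma\epsilon$. Since $\sigma\theta\le\bar\alpha\epsilon$, the point $\xi^++\theta v$ is feasible. Since $L_\phi\theta\le\sigma\epsilon$,

$$
\phi(\xi^++\theta v)-\phi(\xi^+)<-\sigma\epsilon\theta/2.
$$

By (9), the same difference is at least $-18\beta\theta_0\theta=-\sigma\epsilon\theta/2$. This is a contradiction. ∎

## Appendix C. Depth-dependent lower bounds

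Fix $K\ge2$ and $0<d\le1$, and recall $\sigma=d^{K-1}$. Constants $c>0$ depend only on $K$ and $\bar\alpha$.

### C.1. Carmon Zero Chain

We use the following results without proof.

**Lemma 10 (Carmon et al., 2020, Sections 4 and 5).** *For each $N\ge1$ there is a smooth $\bar f_N:\mathbb R^N\to\mathbb R$ with these properties.*

1. *We have $|\bar f_N|\le12N$ and $\|\nabla\bar f_N\|\le23\sqrt N$. The second and third derivatives are bounded in operator norm by absolute constants.*
2. *If $x$ is supported on the first $k$ coordinates, then $\nabla\bar f_N(x)$ is supported on the first $k+1$. If $x_N=0$, some $j$ has $|x_j|<1$ and $|\partial_j\bar f_N(x)|>1$.*
3. *Let $n$ be sufficiently large, and let $V\in\mathbb R^{n\times N}$ be uniformly random with orthonormal columns. Define*
$$\hat f_V(\xi)=\bar f_N\Bigl(\frac{V^\top\xi}{\sqrt{1+\|\xi\|^2/(230^2N)}}\Bigr)+\frac{\|\xi\|^2}{10}.$$
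*Its gradient is Lipschitz with an absolute constant. For any randomized method querying values and derivatives of $\hat f_V$, with probability at least $1/2$, all of the first $N$ query points satisfy $\|\nabla\hat f_V\|>1/2$.*

### C.2. Hard Instance Construction

Let $y=(u,v,z)\in\mathbb R\times\mathbb R\times\mathbb R^n$, and write $p_z$ for the last block of $p$. Set $y_0=0$, $\Gamma=128$, $\mathcal X=\mathbb B_1\subset\mathbb R^n$, and

$$
h_\pm(p,y)=\pm v-du-\langle p_z,z\rangle,\qquad g_1=\tfrac12\|y\|^2-\langle x,z\rangle,\qquad g_i=\tfrac12\|y\|^2\quad(i\ge2).\tag{10}
$$

**Lemma 11 (One relay stage).** *For $s\ge0$, let $U(s)$ be the unique positive solution $u$ of*

$$
u=768(1-\tau)_+^2,\qquad \tau=u(1+s^2).
$$

*Stage $1$ returns $(U(0),0,x)$. A stage $i\ge2$ returns $U(s)\,(1,0,p_z/d)$, where $s=\|p_z\|/d$. Moreover, $26/27<\tau<1$, and*

$$
a(s):=-\frac{sU'(s)}{U(s)}=\frac{2\tau}{1+\tau}\cdot\frac{2s^2}{1+s^2}\in\Bigl[\frac{s^2}{1+s^2},\frac{2s^2}{1+s^2}\Bigr].\tag{11}
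$$

*Proof.* The right side of the equation for $u$ is nonincreasing in $u$ and positive at $u=0$. Hence there is a unique positive solution, and it has $\tau<1$. The inequality $768(1-\tau)^2=u<1$ gives $\tau>26/27$.

At the stated point of a stage $i\ge2$, both margins equal $d\tau$. Each force is therefore $384(1-\tau)^2/d=u/(2d)$. Thus $\nabla_yf_i=y-(u/d)(d,0,p_z)=0$, and strong convexity identifies the minimizer. At stage $1$, we have $p_z=0$, so $z$ decouples and equals $x$.

Finally, implicit differentiation gives $U'/U=-2\tau'/(1-\tau)$ and $\tau'/\tau=U'/U+2s/(1+s^2)$. Eliminating $\tau'$ proves (11). ∎

Put $\varrho=\|x\|$, $\pi_1=1$, and $\pi_j=u_2\cdots u_j$. On the exact chain, $\pi_j$ depends only on $\varrho$, and

$$
z_j=\frac{\pi_jx}{d^{j-1}},\qquad s_j:=\frac{\|z_{j-1}\|}d=\frac{\pi_{j-1}\varrho}{d^{j-1}}.\tag{12}
$$

In particular, $z_K/\pi_K=x/\sigma$. The next lemma controls the relay where it saturates.

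**Lemma 12 (Monotone products).** *Each $\pi_j$ is nonincreasing in $\varrho$. Also,*

$$
\pi_K(\sigma)\ge3^{-K},\qquad \pi_K(\sigma/8)-\pi_K(\sigma/4)\ge c.
$$

*The function $G(\varrho)=\varrho^2+\sum_{j=2}^K(1-\pi_j(\varrho))$ satisfies $G'(\varrho)\ge c\sqrt d$ for all $\varrho\ge\sigma/8$.*

*Proof.* The logarithmic derivative of $\|z_j\|$ with respect to $\|z_{j-1}\|$ is $1-a(s_j)\in(-1,1]$. By (12),

$$
-\frac{\varrho\,\pi_j'}{\pi_j}=1-\prod_{k=2}^j\bigl(1-a(s_k)\bigr)\ge0 .
$$

Suppose that $s_k\le1$ for $2\le k<j$. For these $k$, we have $u_k>1/3$ and $1-a(s_k)\in[0,1]$. The right side is then at least $\min\{1,a(s_j)\}\ge s_j^2/(1+s_j^2)$, and $\pi_j\ge3^{-K}/(1+s_j^2)$. Hence

$$
-\pi_j'\ge c\,\min\{s_j^2,s_j^{-2}\}/\varrho.\tag{13}
$$

If $\varrho\le\sigma$, all $s_j$ are at most $1$, so $\pi_K\ge3^{-K}$. On $[\sigma/8,\sigma/4]$ we also have $s_K\ge3^{-K}/8$. Integrating (13) over this interval proves the stated gap.

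For $\varrho\ge\sqrt d$, the term $\varrho^2$ gives the bound on $G'$. Now let $\sigma/8\le\varrho\le\sqrt d$. If all $s_j\le1$, then $s_K\ge3^{-K}/8$, and (13) gives $G'\ge c$. Otherwise, let $j$ be the first index with $s_j>1$.

- If $j=2$, then $s_2=\varrho/d$, and (13) gives $G'\ge cd^2/\varrho^3\ge c\sqrt d$.
- If $j\ge3$, then $\varrho\le d$ and $s_j\le s_{j-1}/d$. Applying (13) at $j-1$ and $j$ gives $G'\ge c(s_{j-1}^2+d^2s_{j-1}^{-2})/\varrho\ge2cd/\varrho\ge2c$. ∎

**The task loss.** For small $r>0$, let $N=\lfloor(1840r)^{-2}\rfloor$ and

$$
f(\xi)=5r^2\hat f_V(\xi/r)=\tfrac12\|\xi\|^2+b(\xi).
$$

The radial map inside $\hat f_V$ is $1$-Lipschitz. Lemma 10 therefore gives $|b|\le60r^2N\le1/16$ and $\|\nabla b\|\le115r\sqrt N\le1/16$. The Lipschitz constant of $\nabla f$ is absolute.

Choose smooth monotone cutoffs with values in $[0,1]$:

| Cutoff | Equal to $1$ for | Equal to $0$ for |
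|---|---|---|
| $\chi_0(t)$ | $t\le1/4$ | $t\ge1/2$ |
| $\chi_1(t)$ | $t\ge3^{-K}$ | $t\le3^{-K}/2$ |
| $\chi_2(t)$ | $t\le\pi_K(\sigma/4)$ | $t\ge\pi_K(\sigma/8)$ |
| $\chi_3(t)$ | $t\le K+3$ | $t\ge K+4$ |

By Lemma 12, their first two derivatives can be bounded in terms of $K$ alone. Let $\Phi(\xi)=\chi_0(\|\xi\|)(f(\xi)-1)$. For arbitrary stacked states $\mathbf y$, read $\pi_j$ as the polynomial $u_2\cdots u_j$ and define

$$
F=c_F\,\chi_3(\|\mathbf y\|)\Bigl[\chi_1(\pi_K)\,\Phi\Bigl(\frac{z_K}{\pi_K}\Bigr)+\chi_2(\pi_K)\Bigl(\|z_1\|^2+\sum_{j=2}^K(1-\pi_j)\Bigr)\Bigr].\tag{14}
$$

The first summand is zero where $\chi_1$ vanishes. The cutoffs bound the states and keep the denominator away from zero. Thus some $c_F>0$, depending only on $K$, makes $|F|$, $\|\nabla F\|$, and $\operatorname{Lip}(\nabla F)$ at most $1$.

**Lemma 13 (Class membership).** *The instance (10), (14) is affine and satisfies Assumption 2 with $(\mu,L,R,\Delta)=(1,5,2,2)$. It also satisfies the constant-band assumption of Pan (2026).*

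*Proof.* By Lemma 11, the exact margins are positive, $\|y_1\|\le\sqrt2$, and $\|y_i\|^2=\tau u<1$ for $i\ge2$. All stage Hessians are constant and have norm at most $2$. On $\mathbb B_3\times\mathbb B_3$, we have $\|\nabla h_\pm\|\le\sqrt{20}$. Since $|F|\le1$, Assumption 2 holds.

For the second claim, take all cores and tubes equal to $\mathbb B_5$. In the notation of Pan (2026), take $r_{\rm in}=1$, $\tau_{\rm cb}=d/2$, $\sigma_*=3d/2$, and $\Upsilon_{\rm cb}=48$, which give wall height $128$. For every $p$, the point $\bar y=(3/2,0,0)$ has slack $3d/2$ and $\|\nabla_yg_i(x,p,\bar y)\|\le2$. For the stage minimizer $s$, it follows that

$$
\langle\nabla_yg_i(x,p,\bar y),\bar y-s\rangle-\|\bar y-s\|^2\le1\le\Upsilon_{\rm cb}.
$$

The walls vanish near $\bar y$, so strong convexity gives $\|s-\bar y\|\le2$. The unit ball about $s$ therefore lies in $\mathbb B_5$. This verifies the force, core, and tube conditions. ∎

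### C.3. Lower Bound for Randomized Methods

**Theorem 3 (Lower bound).** *There is $c=c(K,\bar\alpha)>0$ with the following property. Let $K\ge2$, $0<d\le1$, and $0<\epsilon\le c\sqrt d$. For every randomized method making at most $c\,d^{-2(K-1)}\epsilon^{-2}$ calls, there is an instance as in Lemma 13 on which its output satisfies $\mathcal G(x)>\epsilon$ with probability at least $1/2$.*

*Proof.* Take $r=\sigma\epsilon/c_F$. For small $c$, the method makes fewer than $N$ calls.

*The implicit loss.* On exact chains with $\|x\|\le2$, the factor $\chi_3$ equals $1$. If $\varrho\le\sigma$, then $\chi_1(\pi_K)=1$. If $\varrho\ge\sigma/2$, then $\Phi(x/\sigma)=0$. By (12), on a neighborhood of $\mathcal X$,

$$
\varphi(x)=c_F\bigl[\Phi(x/\sigma)+\chi_2(\pi_K(\varrho))\,G(\varrho)\bigr].
$$

The second summand is nondecreasing in $\varrho$. It vanishes for $\varrho\le\sigma/8$ and equals $G$ for $\varrho\ge\sigma/4$.

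*Large controls.* For $\|\xi\|\ge1/8$, the outward radial derivative of $f$ is at least $1/8-1/16=1/16$. Also, $f<1$ on $\mathbb B_{1/2}$ and $\chi_0'\le0$. Hence the radial derivative of $\Phi$ is nonnegative for $\|\xi\|\ge1/8$, and at least $1/16$ for $1/8\le\|\xi\|\le1/4$.

With Lemma 12, this shows that $\|\nabla\varphi(x)\|$ is at least a positive constant times $\sqrt d$ whenever $\varrho\ge\sigma/8$. For small $c$, it exceeds $\epsilon$.

*Small controls.* For $\varrho<\sigma/8$, we have $\nabla\varphi(x)=c_F\sigma^{-1}\nabla f(x/\sigma)$. The functions in (10) do not depend on $V$. Any call to $F$ can be answered with at most one value-and-gradient query to $\hat f_V$.

Treat $x/(\sigma r)$, where $x$ is the output, as one further query. By Lemma 10, with probability at least $1/2$ we have $\|\nabla f(x/\sigma)\|>5r/2$. On this event, $\|\nabla\varphi(x)\|>\epsilon$ whether $x$ is small or large.

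*The projection.* For every $x\in\mathcal X$,

$$
\mathcal G(x)\ge\min\{\|\nabla\varphi(x)\|,\,1/(2\bar\alpha)\}.
$$

This is immediate when the projection is inactive. If it is active and $\|x\|\le1/2$, the projected point lies on the unit sphere, at distance at least $1/2$ from $x$. If it is active and $\|x\|>1/2$, then $\nabla\varphi(x)$ is a positive multiple of $x$, so the projected point is $-x/\|x\|$.

For $c<1/(2\bar\alpha)$, the method thus fails with probability at least $1/2$ over $V$ and its own randomness. Averaging gives a fixed $V$ with the same bound. ∎

### C.4. Three-Dimensional States

The state dimension in Theorem 3 grows with $1/\epsilon$. The relay also improves the bound of Pan (2026) in that paper's own setting: states in $\mathbb R^3$, two constraints, a cube of controls, and zero-respecting methods. Such a method uses only control coordinates that were nonzero in an earlier reply.

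**Proposition 14.** *Let $K\ge2$, $0<d\le1$, and $0<\epsilon\le c$. There is an affine instance with states in $\mathbb R^3$, $\mathcal X=[-1,1]^N$, and absolute class constants on which every zero-respecting method needs at least $c\,d^{-3(K-1)/4}\epsilon^{-3/2}$ calls. For $d=\epsilon$, this is $c\,\epsilon^{-3(K+1)/4}$.*

*Proof.* Following Pan (2026), fix a bounded $\zeta\in C^3(\mathbb R)$ with bounded derivatives, $\zeta(t)=t$ on $[-1,1]$, and $|\zeta''|\le1/2$. Put

$$
r^2=2\cdot3^K\epsilon\sigma^{3/2},\qquad N=\Bigl\lfloor\frac{\sigma^{3/2}}{24r^3}\Bigr\rfloor .
$$

For small $\epsilon$, we have $r\le\sqrt\sigma/2$ and $N\ge c\sigma^{-3/4}\epsilon^{-3/2}$. Use (10) with scalar $z$, but take

$$
g_1=\tfrac12(u^2+v^2)+z^2-2r^3\bar f_N(x/r)\,\zeta(z/\sqrt\sigma),\qquad F=\tanh z_K.
$$

Consider the third derivatives of the coupling term with $0,1,2,3$ differentiations in $x$. Up to absolute factors, they are bounded by

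$$
Nr^3\sigma^{-3/2},\qquad \sqrt N\,r^2/\sigma,\qquad r/\sqrt\sigma,\qquad 1,
$$

all of which are $O(1)$. Its second derivatives are $O(\sqrt\sigma)$. Also, $\partial_z^2g_1\ge2-\sqrt\sigma/2\ge1$. The first stage returns

$$
z_1=r^3\sigma^{-1/2}\bar f_N(x/r),\qquad |z_1|\le\sigma/2.
$$

The feasibility and boundedness arguments of Lemma 13 apply unchanged.

Every $s_j$ is now at most $1/2$. Lemma 11 gives

$$
\frac{\partial z_j}{\partial z_{j-1}}=\frac{U(s_j)(1-a(s_j))}d\ge\frac1{3d}.
$$

Since $|z_K|\le1/2$, the derivative of the loss with respect to $z_1$ is at least $3^{-K}/\sigma$. If $x_N=0$, Lemma 10 therefore provides $j$ with $|x_j|<r$ and

$$
|\partial_j\varphi(x)|>3^{-K}\sigma^{-3/2}r^2=2\epsilon.
$$

Projection onto the cube acts coordinatewise, so $\mathcal G(x)\ge\min\{2\epsilon,1/(2\bar\alpha)\}>\epsilon$.

Every control gradient in a reply is a multiple of $\nabla\bar f_N(x/r)$, and projection does not enlarge supports. By Lemma 10, after $k$ calls only the first $k$ coordinates can be revealed. An output after fewer than $N$ calls thus has $x_N=0$. ∎
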